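# Limit Laws of Functional Least Absolute Relative Error Regression: Domains of Attraction and Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distribution of the kernel least absolute relative error (LARE) estimator for a scalar response and a covariate in a semi-metric space. The observations are i.i.d., the bandwidth undersmooths, and the kernel weights are asymptotically equal. The conditional law is Hölder in Hellinger distance, has no atoms and has a unique LARE minimizer. No moment, density or tail condition is imposed.

We prove that the continuous limit laws of the estimator, centred at its target and valid along all undersmoothing bandwidths, form exactly three families. These are signed powers of Gaussian or totally skewed stable variables, exponentials of a 1-stable variable, and weighted medians of Poisson processes. We determine the domain of attraction of each family, which gives a necessary and sufficient condition for asymptotic normality. Normality fails whenever the response has a positive Hölder density at zero: the estimator then tends to zero and its sign remains random. Finally, we construct one confidence interval that has exact asymptotic level, pointwise in the underlying law, in all three domains.

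**Keywords:** functional data; relative error; weighted median; asymptotic normality; domain of attraction; stable law; subsampling

## 1. Introduction

When a scalar quantity is predicted from a curve, the error often matters only in proportion to that quantity. The least absolute relative error (LARE) criterion is designed for this situation. This paper asks which sampling distributions the resulting kernel estimator can have, and how inference can be based on it.

Kernel regression with functional covariates is presented in [2], and its asymptotic normality is established in [3,4]. Regression under absolute relative error goes back to [5]. Gaussian limits were obtained under moment conditions in [6], for a parametric criterion, and in [7], for functional regression under squared relative error.

The functional LARE estimator was introduced by Laksaci, Almanjahi and Rachdi [1]. They give an almost complete rate of convergence when all inverse moments of the response are finite, and they propose the method for signed responses as well. They leave open its asymptotic normality, which they want for confidence intervals and tests. The difficulty comes from responses near zero. Indeed, the target is zero as soon as the first inverse moment is infinite [8].

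The estimator is a median with weights inversely proportional to the absolute responses. Such medians also arise in length-biased sampling, where the Gaussian case is treated in [9]. For unweighted quantiles, Smirnov [10] found all limit laws and their domains of attraction. For related estimators with heavy-tailed weights or regressors, Poisson, stable and infinitely divisible limits appear in [11–13]. Those works assume regularly varying tails and deduce a limit.

Our main result goes in both directions. In the setting of Section 3, the mere existence of a continuous limit law forces the reciprocal of the absolute response into a stable domain of attraction. It also forces the rate to be regularly varying, and it leaves only three families of limits. This is a counterpart, for LARE regression, of Smirnov's theorem and of the theorem of Chistyakov and Götze [14] on Student's statistic. It settles the normality question of [1] in necessary and sufficient form, and it leads to a confidence interval that is valid whenever such a limit exists.

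Sufficiency uses classical tools, and the main work lies in necessity. Smirnov's argument reduces everything to a binomial law. Here the score may have any tail, and irregularities of that tail might cancel irregularities of the law near the target. We exclude this in two stages. A two-sided Chernoff bound, in the spirit of Jain and Pruitt [15], shows that the rate is regularly varying. We then recover the tail from the probabilities that the score is positive, an idea used for random walks by Doney [16].

Section 2 defines the estimator and Section 3 states the classification. Section 4 constructs the confidence interval, Section 5 treats two standard models, and Section 6 concludes. The proofs are in Appendix A.

## 2. The LARE Functional and Its Kernel Estimator

Let $(T_i,S_i)$, $1\le i\le n$, be independent copies of a pair $(T,S)\in\mathcal X\times\mathbb R$ with $S\ne0$ almost surely. The space $\mathcal X$ carries a semi-metric $N$. Fix $\mathcal T\in\mathcal X$, let $F_x$ be the law of $S$ given $T=x$, and put $F=F_{\mathcal T}$. The target and the estimator of [1] are

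$$
\theta=\arg\min_s\int\Big|1-\frac sy\Big|\,F(dy),\qquad 
\widehat\theta_n=\arg\min_s\sum_{i=1}^nM_i\Big|1-\frac s{S_i}\Big| ,
$$

where $M_i=M(N(\mathcal T,T_i)/m)$, $M$ is a kernel and $m=m_n$ is a bandwidth. We take the smallest minimizer, which is one of the responses, and we put $\widehat\theta_n=0$ if all weights vanish. If $\int|y|^{-1}dF=\infty$, the population criterion is finite only at $s=0$, so $\theta=0$.

Define the score

$$
\psi_t(y)=|y|^{-1}\big(\mathbb 1_{y>t}-\mathbb 1_{y\le t}\big).
$$

The right derivative of $s\mapsto|1-s/y|$ at $t$ is $-\psi_t(y)$. Hence, unless all weights vanish,

$$
\widehat\theta_n>t\iff\sum_iM_i\psi_t(S_i)>0. \tag{1}
$$

## 3. The Limit Laws of the Kernel Estimator

The letters $C,C'$ denote positive constants, and $\Rightarrow$ denotes convergence in law. We make three assumptions.

**(H1)** The small-ball function $\mathcal G(r)=\mathbb P(N(\mathcal T,T)<r)$ is positive and continuous for $r>0$, and $\mathcal G(0+)=0$.

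**(H2)** $F$ has no atoms and $\theta$ is unique. For some $\delta>0$ and all $x$ near $\mathcal T$, the Hellinger distance between $F_x$ and $F$ is at most $CN(\mathcal T,x)^\delta$.

**(H3)** $M$ lies between two positive constants on $[0,1)$ and vanishes elsewhere. Moreover, $\operatorname{Var}(M_1\mid M_1>0)\to0$ as $m\to0$.

The variance condition holds for the uniform kernel in every space. It also holds for any such kernel with a left limit at $1$ if $\mathcal G(vr)/\mathcal G(r)\to0$ for all $v<1$. This covers the exponential small-ball functions $\mathcal G(r)\sim Cr^{a}\exp(-C'r^{-q})$, $q>0$, of infinite-dimensional covariates.

We call a bandwidth sequence *admissible* if it undersmooths:

$$
\lambda_n:=n\mathcal G(m_n)\to\infty,\qquad \lambda_nm_n^{2\delta}\to0 .
$$

For small $x>0$, put

$$
Q(x)=F[-x,x],\qquad V(x)=\int_{|y|>x}y^{-2}dF,\qquad b(x)=\frac{x}{Q(x)}\int_{|y|>x}y^{-1}dF ,
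$$

the last when $Q(x)>0$. Let $\vartheta(x)$ be the smallest minimizer of the trimmed criterion $s\mapsto\int_{|y|>x}|1-s/y|\,dF$. If $\int|y|^{-1}dF<\infty$, define the oriented integral

$$
U(s)=\int_\theta^{\theta+s}|y|^{-1}dF .
$$

For $0<\alpha\le2$, condition $(A_\alpha)$ means that $V$ is regularly varying at $0$ with index $\alpha-2$. Equivalently, $1/|y|$ is, under $F$, in the domain of attraction of an $\alpha$-stable law. For $\alpha<2$, it is also equivalent to regular variation of $Q$ with index $\alpha$ [23, XVII.5]. Under $(A_\alpha)$, choose $\xi_\lambda\to0$, as $\lambda\to\infty$, so that

$$
\lambda Q(\xi_\lambda)=1\quad(\alpha<2),\qquad \lambda\xi_\lambda^2V(\xi_\lambda)\to1\quad(\alpha=2).
$$

Then $\xi_\lambda$ is regularly varying with index $-1/\alpha$.

Let $Z_2$ be standard normal. For $1\le\alpha<2$, let $Z_\alpha$ be stable with Lévy measure $\alpha w^{-\alpha-1}dw$ on $(0,\infty)$. It is centred if $\alpha>1$, and its jumps are compensated on $(0,1]$ if $\alpha=1$.

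We now define three classes of laws $F$, each with a rate $a(\lambda)$ and a limit $\tau$.

**Class I (Gaussian and stable).** $(A_\alpha)$ holds with $1<\alpha\le2$, and $\theta>0$ if $\alpha<2$. As $s\downarrow0$, $U(s)$ is regularly varying with an index $\beta>0$, and $-U(-s)/U(s)\to\eta\in(0,\infty)$. The rate and the limit are given by

$$
2\lambda\xi_\lambda U(a(\lambda))=1,\qquad \tau=u^{-1}(-Z_\alpha),\qquad 
u(x)=\begin{cases}x^\beta,&x\ge0,\\-\eta|x|^\beta,&x<0.\end{cases}
$$

**Class II (log-stable).** $(A_1)$ holds. As $x\downarrow0$, $\vartheta(x)-\theta$ is positive and regularly varying with an index $\rho>0$, and $\vartheta(x)/x\to\infty$. Here

$$
a(\lambda)=\vartheta(\xi_\lambda)-\theta,\qquad \tau=e^{-\rho Z_1}.
$$

**Class III (Poisson median).** $(A_\alpha)$ holds with $0<\alpha<2$. As $x\downarrow0$, $F(0,x]/Q(x)\to p$ and $b(x)\to b\in\mathbb R$. If $\alpha\ge1$, we require $0<p<1$. Let $\Pi$ be a Poisson process whose intensity satisfies $\Lambda(0,x]=px^\alpha$ and $\Lambda[-x,0)=(1-p)x^\alpha$, with no mass at $0$. Put

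$$
\mathcal D(x)=\lim_{R\to\infty}\Big\{\sum_{y\in\Pi,\ |y|\le R}\psi_x(y)+b-\int_{1<|y|\le R}y^{-1}d\Lambda\Big\}. \tag{2}
$$

Here $a(\lambda)=\xi_\lambda$ and $\tau=\inf\{x:\mathcal D(x)\le0\}$.

The *mirror image* of $F$ is its image under $y\mapsto-y$.

**Theorem 1.** *Under (H1)–(H3), the following statements are equivalent.*

*(i) There is a real random variable $\tau$ with a continuous distribution function such that, for every admissible bandwidth sequence, $(\widehat\theta_n-\theta)/a_n\Rightarrow\tau$ for some constants $a_n>0$.*

*(ii) $F$ or its mirror image belongs to Class I, II or III.*

*If $F$ belongs to one of the classes, then, with the rate and the limit of that class,*

$$
\frac{\widehat\theta_n-\theta}{a(\lambda_n)}\Rightarrow\tau \tag{3}
$$

*for every admissible sequence. The function $a$ is regularly varying with a negative index. If the mirror image belongs to the class, the limit changes sign.*

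By convergence of types, the limit in (i) is a positive multiple of the one listed.

**Corollary 1.** *Under (H1)–(H3), statement (i) holds with a standard normal $\tau$ if and only if $V$ is slowly varying at $0$, $U$ is regularly varying at $0+$ with index $1$, and $U(-s)\sim-U(s)$.*

*In particular, suppose that $\theta\ne0$, that $\int y^{-2}dF<\infty$, and that $F$ has a derivative $f(\theta)>0$ at $\theta$. Then, for admissible bandwidths,*

$$
\sqrt{n\mathcal G(m_n)}\,(\widehat\theta_n-\theta)\Rightarrow\mathcal N\Big(0,\ \frac{\theta^2}{4f(\theta)^2}\int y^{-2}dF\Big).
$$

The proofs work with a Poisson($\lambda$) number of independent draws from $F$. Let $\Theta_\lambda$ be their unweighted LARE minimizer, and let $D_\lambda(t)$ be the sum of their scores $\psi_t$. For $t>0$, put

$$
I(t)=\sup_{z\ge0}\int\big(1-e^{z\psi_t}\big)\,dF. \tag{4}
$$

Necessity starts from the following bound, whose constant does not depend on $F$.

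**Lemma 1.** *Let $F$ be atomless with a unique minimizer $\theta\ge0$. Let $t>\theta$, and suppose that $\lambda F(t,Kt]\ge c$ for some $K>1$ and $c>0$. Then the supremum in (4) is attained at a unique $z_t>0$. With $h_t=z_t/t$ and $i=\lambda I(t)$,*

$$
h_t\le C\sqrt i,\qquad i\le-\log\mathbb P(\Theta_\lambda>t)\le i+C(1+i^{3/4}),
$$

*where $C$ depends only on $c$ and $K$.*

## 4. Confidence Intervals When the Class Is Unknown

### 4.1. The Procedure

In practice the class, the rate and the limit are unknown. We remove the rate by comparing estimates from a few groups, as in [20]. We then calibrate by subsampling, as in [18,19]. Fix an integer $L\ge2$ and a level $1-\gamma\in(0,1)$.

*Step 1:* Keep the $k$ observations with $M_i>0$ and compute $\widehat\theta_n$.

*Step 2:* Assign them independently and uniformly to $L$ groups, and compute the estimator in each group. Let $\widehat s$ be the lower median of the $\binom L2$ distances between these estimates.

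*Step 3:* Assign the $k$ observations afresh, in the same way, to $B=\lfloor k^{1/3}\rfloor$ blocks. Apply Steps 1 and 2 within block $j$ to obtain $\widehat\theta^{(j)}$ and $\widehat s^{(j)}$.

*Step 4:* Let $\widehat q_v$ be the empirical $v$-quantile of the ratios $(\widehat\theta^{(j)}-\widehat\theta_n)/\widehat s^{(j)}$. A ratio with zero denominator is set to $0$. Return

$$
\mathcal I_n=\big[\widehat\theta_n-\widehat q_{1-\gamma/2}\,\widehat s,\ \ \widehat\theta_n-\widehat q_{\gamma/2}\,\widehat s\,\big].
$$

The *oracle interval* replaces $\widehat q_v\widehat s$ by $a(\lambda_n)$ times the $v$-quantile of the limit in (3).

**Theorem 2.** *Assume (H1)–(H3) and statement (i) of Theorem 1. For every admissible bandwidth sequence,*

$$
\mathbb P(\theta\in\mathcal I_n)\to1-\gamma,\qquad \operatorname{length}(\mathcal I_n)=O_P(a(\lambda_n)).
$$

*Moreover, for each $\varepsilon>0$ there is $L_0=L_0(F,\gamma,\varepsilon)$ with the following property. If $L\ge L_0$, then for all large $n$, with probability at least $1-\varepsilon$, both endpoints of $\mathcal I_n$ are within $\varepsilon a(\lambda_n)$ of those of the oracle interval.*

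### 4.2. The Coverage Cannot Be Uniform

Theorem 2 is pointwise in the law of $(T,S)$. The argument of Bahadur and Savage [21] shows that this is unavoidable.

Take a model with $F$ in Class I and $\theta\neq0$. With probability $\varepsilon$, replace $S$ by an independent uniform variable on $[-1,1]$. Assumptions (H1)–(H3) are preserved. Since $\int|y|^{-1}dF<\infty$, the new law is in Class III with $\alpha=1$, and its target is $0$. The two samples differ by at most $n\varepsilon$ in total variation.

Letting $\varepsilon\to0$, we see that an interval of level $1-\gamma$ under all these laws must contain $0$ with probability at least $1-\gamma$ under the original one.

## 5. Two Standard Models

### 5.1. Signed Responses

**Corollary 2.** *Assume (H1)–(H3). Suppose that near $0$ the law $F$ has a Hölder continuous density $f$ with $f(0)>0$. Then $\theta=0$. For admissible bandwidths, $2f(0)\lambda_n\widehat\theta_n$ converges in law to the Class III limit with*

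$$
\alpha=1,\qquad p=\tfrac12,\qquad b=\frac1{2f(0)}\,\mathrm{p.v.}\!\int y^{-1}dF .
$$

*This limit is not Gaussian, and*

$$
\mathbb P(\widehat\theta_n>0)\to\frac12+\frac1\pi\arctan\frac{2b}\pi .
$$

Additive normal and normal-mixture errors, which are used in the simulations of [1], give laws of this kind. Consider $S=g(T)+\epsilon$, with $g$ Hölder and $\epsilon$ an independent standard normal variable. The principal value $v(g)$ solves $v'=1-gv$ with $v(0)=0$, so

$$
\frac{2b}{\pi}=\sqrt{\frac2\pi}\int_0^{g(\mathcal T)}e^{x^2/2}dx .
$$

If $g(\mathcal T)=1$, the estimator tends to zero and is negative with limiting probability about $0.26$.

### 5.2. Multiplicative Gamma Errors

Let $S=g(T)\epsilon$, where $\log g$ is Hölder and $\epsilon$ is an independent gamma variable of shape $\nu$. Then (H2) holds, and $Q(x)\sim Cx^\nu$. For $\nu>1$, the target is $g(\mathcal T)$ times the median of the gamma law of shape $\nu-1$. For $\nu=1$, the expansion $\int_x^\infty e^{-y}y^{-1}dy=-\log x+\text{const}+o(1)$ gives $\vartheta(x)\sim C\sqrt x$.

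Under (H1) and (H3), this one model therefore passes through all three classes.

| Shape | Target | Order of $a(\lambda)$ | Limit, up to scale |
|---|---|---|---|
| $\nu>2$ | positive | $\lambda^{-1/2}$ | normal |
| $\nu=2$ | positive | $(\log\lambda/\lambda)^{1/2}$ | normal |
| $1<\nu<2$ | positive | $\lambda^{-(1-1/\nu)}$ | $-Z_\nu$ |
| $\nu=1$ | $0$ | $\lambda^{-1/2}$ | $e^{-Z_1/2}$ |
| $0<\nu<1$ | $0$ | $\lambda^{-1/\nu}$ | Poisson median with $p=1$ |

## 6. Conclusions and Prospects

Under (H1)–(H3) and undersmoothing, the continuous limit laws of the LARE estimator and their domains of attraction are now known. Normality requires the reciprocal response to be attracted to the Gaussian law. Pointwise valid inference does not, since one interval works in all three domains.

Three questions remain open. We have not treated kernel weights that stay unequal in the limit, as they do for non-uniform kernels in finite dimension. We have not classified limits with atoms, or limits under a centring other than the target. Dependent observations would require a substitute for the Poisson approximation used below.

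## Appendix A

We use Karamata's theorems and Potter's bounds [22], and the usual convergence criterion for infinitely divisible laws [24]. We also use two specific facts.

**(F1)** An infinitely divisible law with infinite Lévy measure has no atoms [24, Theorem 27.4].

**(F2)** Let $Y$ be a Lévy process with no positive jumps and non-monotone paths. Let $\Phi$ be the right inverse of $z\mapsto\log\mathbb Ee^{zY_1}$. For $q>0$, the measure $\int_0^\infty e^{-qc}\,\mathbb P(Y_c\in\cdot)\,dc$ is absolutely continuous, with density $\Phi'(q)e^{-\Phi(q)x}$ on $x>0$ [25, Corollary 8.9].

Since $\theta$ is unique, $\int\psi_t\,dF$ is negative for $t>\theta$ and positive for $t<\theta$, with infinite values allowed. By (1) and the law of large numbers, $\Theta_\lambda\to\theta$ in probability. If $\int|y|^{-1}dF<\infty$, then

$$
\int\psi_t\,dF=-2U(t-\theta).
$$

Since $F$ has no atoms, the function $D_\lambda$ almost surely never vanishes on a non-empty sample. The minimizer is then unique, so reflection simply changes its sign.

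**Proof of Lemma 1.** The function maximized in (4) is continuous and strictly concave, with positive initial slope. It tends to $-\infty$ because $F(t,\infty)>0$. Thus $z_t$ exists and is unique. With $\chi(x)=1-e^x+xe^x\ge0$, we have

$$
\int\psi_te^{z_t\psi_t}dF=0,\qquad I(t)=\int\chi(z_t\psi_t)\,dF. \tag{A1}
$$

From $\chi'(x)=xe^x$ one obtains

$$
\chi(x)\ge x^2/2\quad(x\ge0),\qquad x^2e^x\le(2+x_+)\chi(x)\quad(x\in\mathbb R). \tag{A2}
$$

Write $h=h_t$. On $(t,Kt]$ we have $h/K\le z_t\psi_t\le h$. Hence $i\ge ch^2/(2K^2)$, which is the first assertion.

Let $Y$ be compound Poisson, with jump measure $\pi$ equal to the image of $\lambda e^{z_t\psi_t}dF$ under $z_t\psi_t$. Exponential tilting gives

$$
\mathbb P(\Theta_\lambda>t)=\mathbb P(D_\lambda(t)>0)=e^{-i}\,\mathbb E\big[e^{-Y};Y>0\big]\le e^{-i}. \tag{A3}
$$

By (A1) and (A2), $\mathbb EY=0$ and $\operatorname{Var}Y\le(2+h)i\le C(1+i^{3/2})$.

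We claim that $\mathbb P(Y>0)\ge c_1$, where $c_1>0$ depends only on $c$ and $K$. This is a bound of the kind studied by Feige [26].

The measure $\pi$ is atomless and is supported on $(-\infty,h]$. Let $R$ be the smallest number at least $h$ with $\pi(-\infty,-R)\le1$. Write $Y=Y'+Y''$, where $Y''$ collects the jumps below $-R$. The two parts are independent, $\mathbb P(Y''=0)\ge e^{-1}$, and $\mathbb EY'=-\mathbb EY''\ge0$.

If $R=h$, then $\operatorname{Var}Y'\ge cR^2/K^2$. If $R>h$, then $\pi(-\infty,-R)=1$, so $\mathbb EY'\ge R$. In both cases $R^2\le C\,\mathbb EY'^2$. The fourth cumulant of $Y'$ is at most $R^2\operatorname{Var}Y'$, and therefore $\mathbb EY'^4\le C(\mathbb EY'^2)^2$. Hölder's inequality now gives

$$
\mathbb EY'_+\ge\tfrac12\mathbb E|Y'|\ge C^{-1}(\mathbb EY'^2)^{1/2}.
$$

By Cauchy–Schwarz, $\mathbb P(Y'>0)\ge C^{-2}$, and the claim follows.

Chebyshev's inequality then yields $\mathbb P\big(0<Y\le(2\operatorname{Var}Y/c_1)^{1/2}\big)\ge c_1/2$. Inserting this in (A3) completes the proof. □

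**Proof of Theorem 1.** Lemmas A1 and A2 give sufficiency. Lemmas A3–A5 prepare necessity. The first lemma uses the standard Poisson approximation of a local sample [17].

**Lemma A1.** *(a) Along an admissible sequence, consider the pairs $(M_i/\mathbb E[M_1\mid M_1>0],\,S_i)$ with $M_i>0$. They are within $o(1)$ in total variation of a Poisson sample of intensity $\lambda_nF$ carrying independent i.i.d. weights of mean $1$ and variance $o(1)$.*

*(b) If (i) holds, there is a positive continuous function $a$, tending to $0$, such that*

$$
(\Theta_\lambda-\theta)/a(\lambda)\Rightarrow\tau\qquad(\lambda\to\infty). \tag{A4}
$$

**Proof.** (a) Condition on the covariates, and let $k$ of them lie in the ball. Squared Hellinger distance is subadditive over products. So replacing the $k$ responses by independent draws from $F$ costs at most $C\sqrt k\,m^\delta$ in total variation. The mean cost is at most $C\sqrt{\lambda_n}\,m^\delta$. Replacing the binomial law of $k$ by the Poisson law costs at most $\mathcal G(m)$ [27]. The assertion on the weights follows from (H3).

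(b) Fix $\lambda$, choose $m$ with $n\mathcal G(m)=\lambda$, and let $n\to\infty$. Both costs tend to $0$, and the weights tend to $1$ in probability. On a non-empty sample, $D_\lambda$ takes finitely many values, none of them zero. So the weighted and unweighted minimizers coincide with probability tending to $1$. Thus the law of $\widehat\theta_n$ tends to that of $\Theta_\lambda$ in total variation.

Given $\lambda_{(j)}\to\infty$, choose $n\mathcal G(m_n)=\lambda_{(j)}$ for $n_j\le n<n_{j+1}$. If $n_j$ grows fast enough, this sequence is admissible and the total variation error tends to $0$. Hence $(\Theta_{\lambda_{(j)}}-\theta)/a_j\Rightarrow\tau$ for some $a_j>0$.

For large $\lambda$, define $a(\lambda)$ as the unique solution of

$$
\mathbb E\arctan(|\Theta_\lambda-\theta|/a)=\mathbb E\arctan|\tau| .
$$

The left side is jointly continuous and strictly decreasing in $a$, so $a(\lambda)$ is continuous. Since $\mathbb E\arctan(|\tau|/v)$ is strictly decreasing in $v$, we have $a(\lambda_{(j)})\sim a_j$. This proves (A4). Consistency gives $a(\lambda)\to0$. □

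Under $(A_\alpha)$ with $\alpha\ge1$, put

$$
\mu_\lambda(t)=\lambda\xi_\lambda\int\psi_t\,dF\quad(\alpha>1),\qquad 
\mu_\lambda(t)=\lambda\xi_\lambda\int_{|y|>\xi_\lambda}\psi_t\,dF\quad(\alpha=1).
$$

Let $Z_\alpha(\cdot)$ be the Lévy process with $Z_\alpha(1)=Z_\alpha$.

**Lemma A2.** *Assume $(A_\alpha)$, fix $c>0$, and let $\lambda\to\infty$ along any sequence.*

*(a) Let $\alpha\ge1$. Let $t_\lambda$ be real numbers, with $t_\lambda/\xi_\lambda\to\infty$ if $\alpha<2$. Then*

$$
\xi_\lambda D_{c\lambda}(t_\lambda)-c\mu_\lambda(t_\lambda)\Rightarrow-Z_\alpha(c).
$$

*If $t'_\lambda$ is another such family and $\mu_\lambda(t_\lambda)-\mu_\lambda(t'_\lambda)$ is bounded, the two left sides differ by $o_P(1)$.*

*(b) Let $\alpha<2$, $F(0,x]/Q(x)\to p$ and $b(\xi_\lambda)\to b$. Then $x\mapsto\xi_\lambda D_{c\lambda}(x\xi_\lambda)$ converges in finite-dimensional law to the process (2) built from $c\Lambda$ and $cb$.*

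*Both parts remain true with the weights of Lemma A1(a).*

**Proof.** (a) The jumps of $\xi_\lambda D_{c\lambda}(t)$ have absolute value $\xi_\lambda/|y|$, whatever $t$ is.

Let $\alpha<2$. The jumps larger than $w$ in absolute value have intensity $c\lambda Q(\xi_\lambda/w)\to cw^{-\alpha}$. They are eventually all negative, because positive jumps are at most $\xi_\lambda/t_\lambda$. By Karamata's theorem, the smaller jumps have variance tending to $c\alpha w^{2-\alpha}/(2-\alpha)$. If $\alpha>1$, the jumps below $-1$ have total mean tending to $-c\alpha/(\alpha-1)$. If $\alpha=1$, then $c\mu_\lambda$ is exactly the total mean of the jumps in $(-1,1)$.

If $\alpha=2$, slow variation of $V$ shows that the jumps larger than $w$ in absolute value have vanishing intensity and vanishing first absolute moment. The smaller jumps have variance tending to $c$. In every case the convergence criterion gives the stated limit.

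For $t<t'$, the difference $\xi_\lambda(D_{c\lambda}(t)-D_{c\lambda}(t'))$ is a sum of positive jumps with bounded mean. Jumps above $w$ contribute $o(1)$ to this mean, and the others have variance $O(w)$. So the difference equals its mean up to $o_P(1)$.

(b) The points $S_i/\xi_\lambda$ form a Poisson process whose intensity converges weakly to $c\Lambda$ on each $[-R,R]$. The variable $\xi_\lambda D_{c\lambda}(x\xi_\lambda)$ is the sum of $\psi_x$ over these points. The sums over $[-R,R]$ converge jointly for finitely many $x$.

For $R>\max(1,|x|)$, the remaining sum does not depend on $x$. Its mean tends to $c\big(b-\int_{1<|y|\le R}y^{-1}d\Lambda\big)$, and its variance tends to $c\alpha R^{\alpha-2}/(2-\alpha)$. Now let $R\to\infty$. The limit in (2) exists by the $L^2$ martingale convergence theorem.

Finally, the same estimates give $\xi_\lambda^2\sum S_i^{-2}=O_P(1)$. Given the responses, inserting the weights changes $\xi_\lambda D_{c\lambda}(t)$ by a centred variable of variance $o(1)\,\xi_\lambda^2\sum S_i^{-2}$. This change is $o_P(1)$. □

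*Sufficiency.* In Class I, $\mu_\lambda(\theta+a(\lambda)x)\to-u(x)$. By (1) and Lemmas A1(a) and A2(a),

$$
\mathbb P\big(\widehat\theta_n>\theta+a(\lambda_n)x\big)\to\mathbb P(-Z_\alpha>u(x)). \tag{A5}
$$

In Class II, we have $\int_{|y|>x}\psi_{\vartheta(x)}dF=0$ and $\vartheta(x)/x\to\infty$. So, for each $v>0$,

$$
\mu_\lambda(\vartheta(v\xi_\lambda))=-\lambda\xi_\lambda\int_{\xi_\lambda}^{v\xi_\lambda}x^{-1}dQ(x)\to-\log v .
$$

Also $(\vartheta(v\xi_\lambda)-\theta)/a(\lambda)\to v^\rho$. Since $\mu_\lambda$ is monotone, (A5) holds for $x>0$ with $u(x)=\rho^{-1}\log x$. Its right side tends to $1$ as $x\downarrow0$, which settles $x\le0$.

In Class III, Lemma A2(b) and (F1) give

$$
\mathbb P(\widehat\theta_n>x\xi_{\lambda_n})\to\mathbb P(\mathcal D(x)>0).
$$

The function $\mathcal D$ is a right-continuous step function that decreases by $2/|y|$ at each $y\in\Pi$. If $\alpha\ge1$, then $0<p<1$, and so $\mathcal D(\pm\infty)=\mp\infty$. If $\alpha<1$, Karamata's theorem gives $b=\int_{|y|>1}y^{-1}d\Lambda$, and so $\mathcal D(\pm\infty)=\mp\sum_{y\in\Pi}|y|^{-1}$. In both cases $\tau$ is finite and is a point of $\Pi$, hence has no atoms. The same convergence holds for $\Theta_\lambda$, so consistency shows that $\theta=0$.

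This proves (3). In the three classes, $a$ is regularly varying with indices $-(1-1/\alpha)/\beta$, $-\rho$ and $-1/\alpha$, respectively.

*Necessity.* From now on, assume (A4) with a continuous limit law. After a reflection, either $\theta>0$, or else $\theta=0$ and $\mathbb P(\tau>0)>0$. Put $J(x)=-\log\mathbb P(\tau>x)$. Since $a$ is continuous, $a(\lambda)$ runs through all small positive values as $\lambda\to\infty$.

Using $z_t$ as a competitor in the definition of $I(t')$ gives

$$
0\le I(t)-I(t')\le2\sinh(z_t/t')\,F(t',t],\qquad 0<t'<t. \tag{A6}
$$

The first integral in (A1) is continuous in $(z,t)$ and strictly increasing in $z$. So $z_t$, $h_t$ and $I(t)$ are continuous in $t$.

**Lemma A3.** *The function $s\mapsto I(\theta+s)$ is regularly varying at $0$ with an index $\kappa\in(0,\infty)$. For some $c_0\in(0,\infty)$,*

$$
\lambda I(\theta+a(\lambda))\to c_0,\qquad J(x)\sim c_0x^\kappa\quad(x\to\infty).
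$$

*As $t\downarrow\theta$, $h_t$ stays bounded, and it tends to $0$ if $\theta>0$.*

**Proof.** We first check the hypothesis of Lemma 1.

Let $\theta>0$. Since $\int\psi_\theta\,dF=0$, we have $F(\theta,\infty)>0$ and $I(\theta)=0$. So the hypothesis holds with fixed $c$ and $K$, for all $\lambda\ge1$ and all $t>\theta$ near $\theta$. Taking $\lambda=1$ and using $I\le1$ shows that $h_t$ is bounded. Then (A6) gives $I(t)\to0$, and hence $h_t\to0$. Letting $t\downarrow\theta$ in Lemma 1 gives $\mathbb P(\Theta_\lambda>\theta)\ge e^{-C}$. Thus $J(x_1)<\infty$ for some $x_1>0$.

Let $\theta=0$. Choose $x_1>0$, $K>1$ and $c>0$ with $\mathbb P(x_1<\tau\le Kx_1)>c$. The estimator is a sample point, so for some $\lambda_0$ and all $\lambda'\ge\lambda_0$,

$$
\lambda'F\big(a(\lambda')x_1,\ Ka(\lambda')x_1\big]\ge c .
$$

Every $t\in[a(\lambda)x_1,a(\lambda_0)x_1]$ equals $a(\lambda')x_1$ for some $\lambda'\in[\lambda_0,\lambda]$. Hence $\lambda F(t,Kt]\ge c$ for all these $t$. Lemma 1 at $t=a(\lambda)x_1$ gives $\limsup h_t\le C\sqrt{J(x_1)}$.

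In both cases, Lemma 1 applies at $t=\theta+a(\lambda)x$ for every $x\ge x_1$ and all large $\lambda$, with a single constant $C$.

Fix $\varepsilon\in(0,1)$. Since $J$ takes all large finite values, we can choose $x\ge x_1$ with $J(x)$ finite and so large that $C(1+j^{3/4})\le\varepsilon j$ for all $j\ge J(x)$. Then, for all $y\ge x$,

$$
(1-\varepsilon)J(y)\le\liminf_\lambda\lambda I(\theta+a(\lambda)y)\le\limsup_\lambda\lambda I(\theta+a(\lambda)y)\le J(y), \tag{A7}
$$

where $J(y)=\infty$ is allowed.

It follows that, for $v\ge1$, all limit points of $I(\theta+vs)/I(\theta+s)$ as $s\downarrow0$ lie between $(1-\varepsilon)J(vx)/J(x)$ and $(1-\varepsilon)^{-1}J(vx)/J(x)$. These limit points do not depend on $\varepsilon$. So the ratio has a limit $g(v)\in[1,\infty]$.

The function $g$ is monotone and multiplicative. It is finite near $v=1$, because the law of $\tau$ is continuous. It exceeds $1$ for large $v$, because $J\to\infty$. Hence $g(v)=v^\kappa$ with $0<\kappa<\infty$, and $J$ is finite everywhere.

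By (A7), the limit points of $\lambda I(\theta+a(\lambda))$ now lie between $(1-\varepsilon)J(y)y^{-\kappa}$ and $J(y)y^{-\kappa}$, for every $y\ge x$. Letting $\varepsilon\to0$ gives the two remaining assertions. □

Rescale $a$ and $\tau$ so that $c_0=1$, and put $\rho=1/\kappa$. For every $c>0$, Lemma A3 gives

$$
\frac{a(c\lambda)}{a(\lambda)}\to c^{-\rho},\qquad 
\frac{\Theta_{c/I(t)}-\theta}{t-\theta}\Rightarrow c^{-\rho}\tau\quad(t\downarrow\theta). \tag{A8}
$$

Taking $t'=(\theta+t)/2$ in (A6), we also get

$$
(1-2^{-\kappa}+o(1))\,I(t)\le2\sinh(2h_t)\,F(0,t]. \tag{A9}
$$

**Lemma A4.** *If $h_t$ does not tend to $0$ as $t\downarrow\theta$, then $F$ belongs to Class III.*

**Proof.** By Lemma A3, $\theta=0$. Take any sequence $t_j\downarrow0$ along which $h_j=h_{t_j}$ stays away from $0$. Let $\Lambda_j$ be the image of $F/I(t_j)$ under $y\mapsto y/t_j$. Then (A1) reads

$$
\int\chi(h_j\psi_1)\,d\Lambda_j=1,\qquad\int\psi_1e^{h_j\psi_1}d\Lambda_j=0 .
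$$

The $h_j$ lie in a compact subset of $(0,\infty)$, and $\psi_1(y)=1/y$ for $|y|>1$. Therefore

$$
\chi(h_j\psi_1(y))\ge C^{-1}(1\wedge y^{-2}),\qquad 
\big|\psi_1(y)e^{h_j\psi_1(y)}-y^{-1}\mathbb 1_{|y|>1}\big|\le C(1\wedge y^{-2}).
$$

It follows that

$$
\int(1\wedge y^{-2})\,d\Lambda_j\le C,\qquad\Big|\int_{|y|>1}y^{-1}d\Lambda_j\Big|\le C. \tag{A10}
$$

Fix $x>0$, and consider a Poisson sample of intensity $c\Lambda_j$ with $c\le1$. Let $\Sigma$ be the sum of $1/y$ over its points outside $[-x,x]$. By (A10), $\mathbb E\Sigma^2=O(c)$ uniformly in $j$.

The minimizer can lie in $(0,x]$ only if some point lies there. It does lie there if $[-x,x]$ contains exactly one point, that point is positive, and $|\Sigma|<1/x$. By independence, uniformly in $j$,

$$
\mathbb P\big(0<\Theta_{c/I(t_j)}/t_j\le x\big)=c\Lambda_j(0,x]+O(c^2).
$$

With (A8), this gives

$$
\limsup_j\big|\Lambda_j(0,x]-c^{-1}\mathbb P(0<\tau\le c^\rho x)\big|=O(c).
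$$

Letting $c\to0$, we conclude that $c_+=\lim_{v\downarrow0}v^{-\kappa}\,\mathbb P(0<\tau\le v)$ exists and is finite, and that $\Lambda_j(0,x]\to c_+x^\kappa$. In the same way, $\Lambda_j[-x,0)\to c_-x^\kappa$. The constants $c_\pm$ depend only on the law of $\tau$.

By (A9), we have $c_+>0$, and every non-zero limit point $h$ of $h_t$ satisfies $2c_+\sinh(2h)\ge1-2^{-\kappa}$. The limit points of the continuous function $h_t$ form an interval. So $0$ is not a limit point, and the preceding argument applies to every sequence $t_j\downarrow0$.

Consequently $Q(t)\sim(c_++c_-)I(t)$, and $Q$ is regularly varying with index $\alpha=\kappa$. Also $F(0,t]/Q(t)\to p=c_+/(c_++c_-)>0$. The first bound in (A10) and Fatou's lemma give $\alpha<2$. The second shows that $b(t)$ is bounded. It remains to prove that $b(t)$ converges and to check the restriction on $p$.

If $\alpha<1$, Karamata's theorem gives the convergence.

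If $\alpha>1$, then $t/Q(t)\to\infty$, so boundedness forces $\int y^{-1}dF=0$. Karamata's theorem gives $b(t)\to-\int_{|y|\le1}y^{-1}d\Lambda$, and $\mathcal D(0)$ is then centred and non-degenerate. If $p$ were $1$, Lemma A2(b) would give

$$
\mathbb P(\Theta_\lambda\le-x\xi_\lambda)\to\mathbb P(\mathcal D(0)<0)>0\qquad\text{for all }x>0 .
$$

Since $a(\lambda)\asymp\xi_\lambda$, this contradicts (A4). Hence $p<1$.

If $\alpha=1$, then $b(vt)=b(t)-(2p-1)\log v+o(1)$ for every $v>0$. Boundedness forces $p=1/2$. In that case $\mathcal D(0)-b$ is a Cauchy variable of scale $\pi/2$, because $\int_0^\infty(1-\cos zw)w^{-2}dw=\pi|z|/2$. By Lemma A2(b), every limit point $b$ of $b(t)$ therefore satisfies

$$
\mathbb P(\tau>0)=\frac12+\frac1\pi\arctan\frac{2b}\pi. \tag{A11}
$$

So there is only one limit point. □

**Lemma A5.** *If $h_t\to0$, then $(A_\alpha)$ holds for some $\alpha\in[1,2]$. If $\alpha<2$, then $(\theta+a(\lambda)x)/\xi_\lambda\to\infty$ for all $x>0$.*

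**Proof.** Let $Y^t$ be the compound Poisson process whose jump measure $\pi_t$ is the image of $I(t)^{-1}e^{z_t\psi_t}dF$ under $z_t\psi_t$. It is centred. By (A3) and (A8), as $t\downarrow\theta$,

$$
\mathbb E\big[e^{-Y^t_c};Y^t_c>0\big]\to e^c\,\mathbb P(\tau>c^\rho),\qquad c>0. \tag{A12}
$$

The measure $x^2\pi_t(dx)$ is supported on $(-\infty,h_t]$ and has total mass $\sigma_t^2\le2+h_t$. By (A1), its mass on $(-\infty,-R]$ is at most $\sup_{x\le-R}x^2e^x/\chi(x)$, which tends to $0$ as $R\to\infty$. So these measures are tight.

Let $\sigma^2>0$ be a limit point of $\sigma_t^2$. Along a subsequence the measures converge weakly to a measure of mass $\sigma^2$ on $(-\infty,0]$. Then $Y^t_c\Rightarrow Y_c$, where $Y$ is a centred Lévy process with no positive jumps and $\operatorname{Var}Y_1=\sigma^2$. Such a process is not monotone. By (F2), $\mathbb P(Y_c=0)=0$ for almost all $c$. Hence (A12) and (F2) yield

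$$
\int_0^\infty e^{(1-q)c}\,\mathbb P(\tau>c^\rho)\,dc=\frac{\Phi'(q)}{1+\Phi(q)},\qquad q>0 .
$$

Since $\Phi(0+)=0$, the law of $\tau$ determines $\Phi$. It therefore determines $\sigma$, because $\Phi(q)\sim\sqrt{2q}/\sigma$ as $q\downarrow0$. Thus $\sigma_t^2$ has at most one non-zero limit point. Being bounded and continuous in $t$, it converges to some $\alpha\in[0,2]$.

Now put

$$
W(z)=\int\chi(-z/|y|)\,dF,\qquad\text{so that}\qquad zW'(z)=z^2\int y^{-2}e^{-z/|y|}dF .
$$

We have $z_t\psi_t(y)=-z_t/|y|$ unless $y>t$. In that case only the sign differs, and $z_t/|y|\le h_t\to0$. Therefore

$$
I(t)\sim W(z_t),\qquad\sigma_t^2I(t)\sim z_tW'(z_t).
$$

Since $z_t\to0$ continuously, $zW'(z)/W(z)\to\alpha$ as $z\downarrow0$. So $W$ is regularly varying with index $\alpha$.

From (A9) and $Q(t)\le W(t)/\chi(-1)$, we get

$$
W(h_tt)\sim I(t)\le Ch_tQ(t)\le C'h_tW(t). \tag{A13}
$$

As $h_t\to0$, Potter's bounds rule out $\alpha<1$.

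It follows that $\int y^{-2}e^{-z/|y|}dF\sim\alpha z^{-2}W(z)$ is regularly varying with index $\alpha-2$. This is the Laplace–Stieltjes transform of $w\mapsto V(1/w)$, so Karamata's Tauberian theorem gives $(A_\alpha)$.

Finally, (A13) shows that $Q(t)/I(t)\to\infty$. By Lemma A3, $\lambda Q(\theta+a(\lambda)x)\to\infty$, which gives the last assertion. □

*End of the proof of necessity.* By Lemma A4, we may assume that $h_t\to0$. Call $x$ *permitted* if $x>0$, or if $x<0$ and either $\theta>0$ or $\alpha=2$. By Lemma A5, Lemma A2(a) applies at $\theta+a(\lambda)x_\lambda$ whenever $x_\lambda\to x$ and $x$ is permitted.

The distribution function of $Z_\alpha$ is continuous and strictly increasing on $\mathbb R$. Comparing Lemma A2(a) with (A4), we obtain

$$
\mu_\lambda(\theta+a(\lambda)x_\lambda)\to-u(x),\qquad\text{where}\quad\mathbb P(-Z_\alpha>u(x))=\mathbb P(\tau>x). \tag{A14}
$$

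Here $u(x)\in[-\infty,\infty]$, and $0<u(x)<\infty$ for large $x$. We now compare $\mu_{c\lambda}$ and $\mu_\lambda$ at the same point $t=\theta+a(\lambda)x$, using (A8).

Let $\alpha=1$. Then $c\xi_{c\lambda}\sim\xi_\lambda$, and $\mu_{c\lambda}(t)=(1+o(1))(\mu_\lambda(t)-\log c+o(1))$. So $u(c^\rho x)=u(x)+\log c$, which means that $u(x)=\rho^{-1}\log(x/x_0)$ for some $x_0>0$. The function $\mu_\lambda$ is non-increasing and vanishes at $\vartheta(\xi_\lambda)$. Hence $\vartheta(\xi_\lambda)-\theta\sim x_0a(\lambda)$, for any choice of the solution $\xi_\lambda$. In other words,

$$
\vartheta(x)-\theta\sim x_0\,a(1/Q(x)).
$$

This function is regularly varying with index $\rho$, and Lemma A5 gives $\vartheta(x)/x\to\infty$. So $F$ is in Class II.

Let $\alpha>1$. Then $\mu_\lambda(t)=-2\lambda\xi_\lambda U(t-\theta)$, so $u(c^\rho x)=c^{1-1/\alpha}u(x)$. With $\beta=\kappa(1-1/\alpha)$, we get $u(x)=u(1)x^\beta$ for $x>0$, where $0<u(1)<\infty$. By (A14), $U$ is regularly varying with index $\beta$. Moreover, $\mathbb P(\tau>0)=\mathbb P(Z_\alpha<0)<1$. Since $\tau$ has no atom at $0$,

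$$
\mathbb P(\tau<0)>0. \tag{A15}
$$

If negative values of $x$ are permitted, then $u(-x)=u(-1)x^\beta$ for $x>0$, with $u(-1)\in[-\infty,0]$. The value $0$ contradicts the finiteness of $\tau$, and the value $-\infty$ contradicts (A15). Hence $-U(-s)/U(s)\to-u(-1)/u(1)\in(0,\infty)$, and $F$ is in Class I.

The remaining case, $\theta=0$ and $1<\alpha<2$, cannot occur. There $a(\lambda)/\xi_\lambda\to\infty$, so Karamata's theorem gives, for each $x>0$,

$$
\lambda\xi_\lambda\big[U(a(\lambda)x)-U(-a(\lambda)x)\big]=\lambda\xi_\lambda\int_{|y|\le a(\lambda)x}|y|^{-1}dF\to\infty .
$$

The term $\lambda\xi_\lambda U(a(\lambda)x)$ is bounded, so $\lambda\xi_\lambda U(-a(\lambda)x)\to-\infty$. Lemma A2(a), applied to the mirror image, gives $\mathbb P(\Theta_\lambda<-a(\lambda)x)\to0$ for all $x>0$. This contradicts (A15), and Theorem 1 is proved. □

**Proof of Corollary 1.** The stated conditions describe Class I with $\alpha=2$ and $\beta=\eta=1$, whose limit is standard normal.

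Conversely, suppose that the limit is standard normal. Class II is excluded because its limits have constant sign. Lemma A3 gives $\kappa=2$, so the rate has index $-1/2$, which excludes Class III. In Class I, (F2) with $\Phi(q)=Cq^{1/\alpha}$ gives $\mathbb P(\tau>0)=1/\alpha$. So $\alpha=2$. Then $\tau$ and $u(\tau)$ are both centred normal, which forces the increasing function $u$ to be linear.

The displayed formula follows from $U(s)\sim f(\theta)s/|\theta|$ and $\xi_\lambda^{-2}\sim\lambda\int y^{-2}dF$. □

**Proof of Corollary 2.** We have $Q(x)\sim2f(0)x$ and $F(0,x]\sim f(0)x$. The principal value exists by Hölder continuity, so $b(x)\to b$. Thus $F$ is in Class III, with $\xi_\lambda\sim1/(2f(0)\lambda)$. The sign probability is (A11). The limit is not Gaussian, because $J(x)\sim Cx$ by Lemma A3. □

**Proof of Theorem 2.** By Theorem 1, $F$ or its mirror image is in one of the classes. We treat the first case, since the second only changes signs. By Lemma A1(a), we may work with the weighted Poisson sample. Random allocation splits it into independent Poisson samples. Let $-\rho<0$ be the index of $a$.

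*The studentized error.* The score of the whole sample is the sum of the $L$ independent group scores. Apply Lemma A2 with $c=1/L$, and use (1) to compute upper orthant probabilities. This shows that the estimator and the $L$ group estimators, centred at $\theta$ and divided by $a(\lambda)$, converge jointly to a vector $(\tau,\tau_1,\dots,\tau_L)$.

The variables $L^{-\rho}\tau_l$ are independent copies of $\tau$. So $\widehat s/a(\lambda)$ converges jointly with them to a variable $s>0$, which is one of the distances $|\tau_l-\tau_{l'}|$. Therefore

$$
\Delta_n:=(\widehat\theta_n-\theta)/\widehat s\Rightarrow\Delta:=\tau/s .
$$

To see that the distribution function $H$ of $\Delta$ is continuous, it suffices to show that $\mathbb P(\tau=v(\tau_l-\tau_{l'}))=0$ for $l\ne l'$ and $v\ne0$.

In Classes I and II, $\tau_l=u^{-1}(-L\zeta_l)$ and $\tau=u^{-1}(-\sum_l\zeta_l)$, where the $\zeta_l$ are independent and have densities. Fix $\zeta_l+\zeta_{l'}$ and all the other $\zeta$'s. Then $\tau$ is fixed, while $\tau_l-\tau_{l'}$ is strictly monotone in $\zeta_l-\zeta_{l'}$. So the probability is $0$.

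In Class III, $\tau$, $\tau_l$ and $\tau_{l'}$ are points of one Poisson process with an absolutely continuous intensity, and $\tau_l\ne\tau_{l'}$. The equality would be a fixed non-trivial linear relation between its points. This has probability $0$.

*Calibration.* First let $B$ be deterministic, with $B\to\infty$ and $\lambda_n/B\to\infty$. The ratios $(\widehat\theta^{(j)}-\theta)/\widehat s^{(j)}$ are i.i.d., and their common law tends to $H$. So their empirical distribution function converges to $H$ uniformly in probability.

Since $a$ has a negative index, $\widehat\theta_n-\theta=o_P(a(\lambda_n/B))$. Also $a(\lambda_n/B)/\widehat s^{(j)}=O_P(1)$. So replacing $\theta$ by $\widehat\theta_n$ moves only a vanishing fraction of the ratios by more than any fixed amount, and the uniform convergence persists.

With probability tending to $1$, $\lfloor k^{1/3}\rfloor$ is one of the three integers within distance $1$ of $\lfloor\lambda_n^{1/3}\rfloor$. The convergence therefore holds for the random $B$ as well.

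Consequently $H(\widehat q_v)\to v$ in probability, while $H(\Delta_n)$ is asymptotically uniform. This gives the coverage. The length is $O_P(a(\lambda_n))$ because $\widehat q_v=O_P(1)$.

*Comparison with the oracle.* The support of $\tau$ is a line or a half-line. This is clear in Classes I and II. In Class III, take $0<x<x'$ and suppose that $p>0$. Write $\mathcal D(x)=E+A$ and $\mathcal D(x')=E-A$, where $A$ is the sum of $1/y$ over $\Pi\cap(x,x']$. The variable $A$ is unbounded and independent of $E$. Hence $\mathbb P(x<\tau\le x')\ge\mathbb P(A>|E|)>0$. The negative side is handled in the same way when $p<1$.

It follows that the quantiles of $\tau$ are unique. So is the median $d>0$ of the distance between two independent copies of $\tau$. The law of large numbers for U-statistics gives $L^{-\rho}s\to d$ in probability as $L\to\infty$. Hence $L^\rho d\,\Delta\Rightarrow\tau$, and its quantiles converge to those of $\tau$. Finally, write

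$$
\frac{\widehat q_v\,\widehat s}{a(\lambda_n)}=\big(L^\rho d\,\widehat q_v\big)\cdot\frac{\widehat s}{L^\rho d\,a(\lambda_n)} .
$$

Let $n\to\infty$ and then $L\to\infty$. In probability, the first factor tends to the $v$-quantile of $\tau$ and the second tends to $1$. □
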